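# Cloning Lecturers in the Student-Project Allocation Problem: Stable Marriage Is More Expressive than the Assignment Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which lecturers in the Student-Project Allocation problem can be *cloned*, that is, replaced by a stable marriage instance without changing the stable matchings. A lecturer has a valuation over the numbers of students on her projects, to which she adds generic (tie-free) scores for individual students. Every valuation that comes from an assignment game, known as an endowed assignment valuation, can be cloned. We prove that stable marriage can clone far more.

Consider a lecturer with $m$ projects of capacity $8m+11$, who has room to fill exactly $k$ of them. Every ranking of the $\binom mk$ ways of doing so is induced by a clonable valuation. The clone has $O(m^3)$ auxiliary agents, although it may need exponentially many contracts. In contrast, assignment games of any size can place only $2^{O(m^5)}$ families of $k$-sets at the top of the ranking, out of doubly exponentially many when $m=2k$.

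The proof constructs a one-to-one market in which nine agents have income effects, but whose aggregate choices are exactly quasi-linear. Its equilibria are strongly stable matchings.

## 1 Introduction

In the *Student-Project Allocation problem with lecturer preferences over Students* (SPA-S) [1], students rank projects and lecturers rank students. Each project has a capacity, and each lecturer has a further capacity shared among her projects. The aim is a *stable* matching, from which no student and lecturer would wish to deviate.

If each lecturer offers one project, we obtain the *Hospitals/Residents problem*. This reduces to the *Stable Marriage problem* by *cloning*: a hospital of capacity $c$ is replaced by $c$ posts of capacity one [11]. Much of the one-to-one theory then carries over. In this paper we ask how far cloning can be taken when any auxiliary agents may be used.

**Existing results on cloning in SPA.** The natural way to represent a lecturer's capacity is to let dummy students occupy her surplus places. Cooper and Manlove [5] showed that the natural cloning does not transfer approximation guarantees. Olaosebikan and Manlove [19] showed that it does not preserve super-stability. In their work on strong stability [20], which is our starting point, they use dummy students inside a purpose-built algorithm and explain how it departs from the Hospitals/Residents case. Other results have been obtained directly [2] or through matroids [9,15]. These papers do not address what an arbitrary stable marriage gadget can express.

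**Motivation.** There is a well-known cardinal version of cloning. A firm consists of seats and permanent employees, and it values a set of applicants by the best assignment of everyone to seats. The resulting *endowed assignment valuations* were introduced by Hatfield and Milgrom [12]. They include the SPA constraint, with the dummy students as permanent employees.

Stable marriage can imitate such a firm by running an auction, as in Crawford and Knoer [6]. One might expect the converse: if a one-to-one market behaves from the outside like a single agent with quasi-linear utility, then it could be replaced by an assignment game. We show that this is false.

**Related work.** Ostrovsky and Paes Leme [21] found a gross substitutes valuation that is not an endowed assignment valuation. Husić *et al.* [13] showed that allowing arbitrary matroids as building blocks still does not give all gross substitutes valuations. Both papers concern transferable utility. Kominers and Sönmez [17] studied institutions made of ordinal slots, and Demange and Gale [7] studied one-to-one markets with income effects.

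We borrow several techniques.

- The proof of Lemma 1 is the auction argument of [6], in the form with levels used by Kavitha [16].
- Computing by commutators goes back to Barrington [3]. Writing translations as commutators of periodic homeomorphisms is classical [8].
- Our counting argument combines the determinantal description of weighted matchings [18] with the zero-pattern method of Rónyai, Babai and Ganapathy [22].

**Our contribution.** We call a valuation *clonable* if it can be reproduced by a stable marriage instance for every finite set of applicants with generic scores.

Take an SPA lecturer with $m$ projects of capacity $c\ge 8m+11$ and total capacity $kc$. Suppose that she incurs a penalty $f(S)>0$ when her students fill exactly the $k$ projects in $S$. We prove that this valuation is clonable for an *arbitrary* function $f$ whose values lie within a factor $1+1/(192m)$ of each other (Theorem 1).

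For $m=2k$ large and $c=8m+11$, almost no two-valued $f$ agrees with an endowed assignment valuation, even ordinally (Theorem 2). To our knowledge, this is the first separation between ordinal and cardinal one-to-one markets within quasi-linear behaviour. These results concern expressive power, and our gadgets are not of polynomial size.

The paper is organised as follows. Sect. 2 contains the definitions, and Sect. 3 justifies our notion of cloning. Sect. 4 describes the construction, illustrates it and proves it correct. Sect. 5 proves the separation, and Sect. 6 lists open problems.

## 2 Preliminary definitions

### 2.1 Lecturers with valuations

A *market* consists of students, lecturers and *contracts*. Each contract joins a student to a lecturer, and several contracts may join the same pair. Each student ranks her contracts strictly, and prefers any of them to being unassigned.

A lecturer $l$ has a set $P$ of projects. Each contract $e$ in her set $E$ of contracts has a project $p(e)\in P$ and a real *score* $w(e)$. For $Z\subseteq E$, let $x(Z)\in\mathbb N^P$ count the contracts of $Z$ on each project. The lecturer has a *valuation* $v:\mathbb N^P\to\mathbb R\cup\{-\infty\}$, finite on finitely many vectors, with $v(0)=0$. Her *utility* for $Z$ is
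$$v(x(Z))+w(Z),\qquad\text{where } w(Z)=\sum_{e\in Z}w(e).$$
The scores are *generic* if they are distinct and no two sets have the same finite utility. We then write $C_l(X)$ for her best subset of $X\subseteq E$.

Let $M$ be a set of contracts with at most one for each student, and let $M(l)=M\cap E$. Let $O_l(M)$ consist of $M(l)$ and all contracts in $E$ that their students prefer to their assignments in $M$. We call $M$ *stable* if $M(l)=C_l(O_l(M))$ for every lecturer $l$.

SPA-S is the case where $v$ is zero on the vectors that respect the capacities, and $-\infty$ elsewhere. The scores are then positive and follow the lecturer's ranking, with the contracts of one student ordered as that student orders them.

### 2.2 One-to-one markets and ties

In a *one-to-one market*, each lecturer takes at most one contract and simply ranks her contracts. We call such a lecturer a *post*. If all lists are strict, then a stable matching exists [10], and all stable matchings assign the same agents [11]. The latter is the *Rural Hospitals Theorem*. Both facts hold with parallel contracts [9].

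As an intermediate step we allow ties. A matching $M$ in a one-to-one market is *strongly stable* [14] if no contract is strictly preferred to $M$ by one end and weakly preferred by the other. Call a contract *tight* if both of its ends are assigned and are indifferent between it and their assignments. Then $M$ is strongly stable exactly when every contract is either tight or strictly worse than $M$ for one of its ends.

### 2.3 Clonable valuations and assignment valuations

**Definition 1 (clone).** A *gadget* for $l$ is a one-to-one market $G$ with strict lists and a distinguished student $t_e$, called a *terminal*, for each $e\in E$. Its other agents are *auxiliary*. For $X\subseteq E$, let $G[X]$ be obtained by deleting the terminals $t_e$ with $e\notin X$.

The gadget *clones* $l$ if, for every $X$, the terminals assigned in the stable matchings of $G[X]$ are exactly those of $C_l(X)$. A valuation is *clonable* if every lecturer with that valuation and generic scores has a clone.

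**Definition 2 (endowed assignment valuation).** Take a weighted bipartite graph. One side consists of *items*, each belonging to a project, and a set $D$ of *dummies*. The other side is a set $W$ of *seats*. For a set $Z$ of items, let $u(Z)$ be the maximum weight of a matching that covers exactly $Z\cup D$ on the first side, or $-\infty$ if there is none.

We call $v$ an *endowed assignment valuation* if, for some such graph with $u(\emptyset)$ finite, $v(x(Z))=u(Z)-u(\emptyset)$ for all $Z$, and $v=-\infty$ on all other vectors.

The definition in [12] lets items and dummies remain unmatched. It is recovered by giving each of them a private seat of weight zero.

## 3 Justification of the cloning definition

To *substitute* $G$ for $l$ in a market, delete $l$ and add the auxiliary agents of $G$. Then replace each $e\in E$ in its student's list by the whole list of $t_e$. A matching in the new market *projects* to the old one by reading each contract of $t_e$ as $e$ and discarding the contracts between auxiliary agents.

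**Proposition 1.** *If $G$ clones $l$, then in any market containing $l$, the stable matchings after substitution project onto exactly the original stable matchings.*

*Proof.* Let $M'$ be a matching in the new market with projection $M$, and put $X=O_l(M)$. Consider the student of a contract $e\in E$. If $e\in X\setminus M$, she prefers every contract of $t_e$ to her assignment. If $e\notin X$, she prefers none of them. If $e\in M$, she compares them as $t_e$ does.

Hence $M'$ is stable exactly when its restriction to $G$ is stable in $G[X]$ and the other lecturers' conditions hold for $M$. If $M'$ is stable, then $M(l)=C_l(X)$, so $M$ is stable. Conversely, a stable $M$ is extended by any stable matching of $G[X]$. ∎

Parallel contracts can be removed, at the cost of more auxiliary agents, by the gadget of Cechlárová and Fleiner [4]. So clonability is a statement about ordinary stable marriage with incomplete lists.

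Although gadgets may be arbitrarily large, they cannot reproduce every gross substitutes valuation.

**Proposition 2.** *Let the projects be the six edges of $K_4$, and let $v$ be zero on forests and $-\infty$ elsewhere. Then $v$ is not clonable.*

*Proof.* Take one contract of positive score for each project, so that $C_l(X)$ is a maximal forest in $X$. Suppose that $G$ is a clone. Double each of its contracts, give auxiliary agents capacity two and terminals capacity one, and take a stable many-to-many matching [9]. Every contract used fewer than two times has a full end that holds nothing worse.

The contracts used once form paths and even cycles. Choose either set of alternate contracts from each component, and add the contracts used twice. Let $Z$ be the terminals covered by this matching, and let $R$ be those that held nothing in the doubled market. Every full auxiliary agent is covered, so the matching is stable in $G[Z\cup R]$. Thus $Z$ is a maximal forest in $Z\cup R$, for every choice.

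Call two terminals a *pair* if they are the ends of one path. Then $Z$ consists of one freely chosen member of each pair and any set of the unpaired terminals outside $R$.

If $R=\emptyset$, then $|Z|\le3$ forces three pairs. Each pair lies in at most one of the four triangles, so some triangle is a possible $Z$, a contradiction.

If $r\in R$, choose no unpaired terminals. Since $Z+r$ contains a cycle, there are exactly two pairs, $\{a,a'\}$ and $\{b,b'\}$. Then $\{r,a,b\}$ and $\{r,a,b'\}$ are both triangles, which is impossible. ∎

## 4 A construction for lecturers with arbitrary penalties

### 4.1 Definitions relating to the construction

We write $T_b$ for the translation $z\mapsto z+b$ of $\mathbb R$. Products of maps denote composition, read from right to left. Inequalities between maps are pointwise.

A *toll network* is a loopless directed multigraph whose nodes include the projects and an *exit* $o$. It has an integer *demand* $d$, and each arc $a$ has an increasing homeomorphism $g_a$ of $\mathbb R$. Each arc can carry one unit. Informally, a unit that enters $a$ with budget $z$ leaves it with budget $g_a(z)$. An ordinary cost $b$ corresponds to $g_a=T_{-b}$.

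We represent unused lecturer capacity by *idle* contracts. These have $p(e)=o$ and are not counted in $x(Z)$.

**Definition 3 (equilibrium).** An *equilibrium* for a finite set $Y$ of contracts consists of a *selected* set $Z\subseteq Y$ of size $d$, a set of *used* arcs, and a real price $\pi(y)$ for each node $y$, such that:

- **(E1)** at each node $y\ne o$, the number of used arcs leaving equals the number entering plus the number of $e\in Z$ with $p(e)=y$;
- **(E2)** for each arc $a=(y,y')$, we have $\pi(y')\le g_a(\pi(y))$ if $a$ is used, and $\pi(y')\ge g_a(\pi(y))$ otherwise;
- **(E3)** $w(e)\ge\pi(p(e))$ for $e\in Z$, and $w(e)<\pi(p(e))$ for $e\in Y\setminus Z$.

**Definition 4 (generated valuation).** Suppose that $v(x)=-\infty$ whenever $\sum_p x_p>d$. The network *generates* $v$ if the following holds for every $Y$ with distinct scores and at least $d$ idle contracts. If a unique $d$-subset $Z$ of $Y$ maximises $v(x(Z))+w(Z)$, then some equilibrium selects $Z$.

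### 4.2 Description of the construction

Fix $m\ge2$, $1\le k\le m$ and $c\ge2$. Let $P=\{1,\dots,m\}$ and $d=kc$. For a $k$-subset $S$ of $P$, we call the vector $c\mathbf 1_S$ *packed*. Given a positive function $f$ on the $k$-subsets, define
$$
v_f(x)=\begin{cases}
-f(S)&\text{if }x=c\mathbf 1_S,\\
0&\text{if $x$ is not packed, all $x_p\le c$, and $\sum_p x_p\le d$},\\
-\infty&\text{otherwise.}
\end{cases}
$$

Our network has demand $d$ and *hubs* $h_1,\dots,h_c$, with exit $o=h_c$. It has the following *free* arcs, whose maps are the identity:

- for each project $p$ and each $j\le c$, a path $p\to y_{p,j}\to h_j$, called *wire* $(p,j)$;
- for each $j<c$, exactly $jk-1$ parallel arcs from $h_j$ to $h_{j+1}$.

For each $j<c$ there is also a *stage* $j$. It has a *toll arc* from $h_j$ to $h_{j+1}$, with a map $g_j<\mathrm{id}$. A stage may in addition *read* one project $p$. It then has a *discount arc* from $y_{p,j}$ to $h_{j+1}$, with a map $g'_j$ such that $g_j<g'_j<\mathrm{id}$.

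For a $k$-set $S$, let $g_j^S=g'_j$ if stage $j$ reads a project in $S$, and let $g_j^S=g_j$ otherwise. We will choose the stages so that
$$g^S_{c-1}\cdots g^S_2\,g^S_1=T_{-f(S)}\qquad\text{for every $k$-set }S.\tag{1}$$
The free arcs can carry every feasible vector that is not packed. For a packed vector they are one unit short at every stage, so it pays the composite toll (1).

### 4.3 The non-triviality of going beyond assignment games

If all the maps are translations, then (1) makes $f$ an affine function of $\mathbf 1_S$. Other maps allow more dependence on $S$. However, they usually make the total toll depend on the budget, so that the network has no valuation at all. We need (1) to hold exactly, for all budgets and exponentially many $S$, with only $O(m)$ stages.

The idea is to use the fractional part of the budget as memory. A round of $m$ stages adds the number
$$a(S)=\sum_{p\in S}2^{-p}.$$
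A fixed non-linear map can then act differently for each $S$, after which another round subtracts $a(S)$. A commutator cancels the unwanted effects. Only the whole composite is ever paid, so the non-linearity cannot be seen from outside.

### 4.4 Example

Let $m=3$, $k=2$ and $c=3$. Stage 1 reads project 1, with $g_1=T_{-2}$ and $g'_1=T_{-1}$. Stage 2 reads project 2, with $g_2=T_{-3}$ and $g'_2=T_{-1}$. Then (1) gives $f(\{1,3\})=4$.

Suppose that projects 1 and 3 have three applicants each, the weakest with score 10. Project 2 has one applicant, with score $\beta$, and the idle scores are near zero.

- If $\beta=5$, the lecturer fills projects 1 and 3. The flow uses the discount arc of stage 1 and the toll arc of stage 2. The hub prices are $10,9,6$.
- If $\beta=7$, she replaces the applicant of score 10 by the one of score 7, and only free arcs are used. The hub prices are $10+\eta,\ 9+\eta,\ 7$, for a small $\eta>0$.

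### 4.5 Correctness of the construction

The first two lemmas turn toll networks into gadgets.

**Lemma 1.** *Let $G$ be a one-to-one market with ties. There is a market $G^*$ with strict lists on the same agents, with the following property. After any set of students is deleted from both, if $G$ has a strongly stable matching $M$, then every stable matching of $G^*$ assigns exactly the agents that $M$ assigns.*

*Proof.* Let $n$ be the number of posts. Replace each contract by copies numbered $0,\dots,n$. Every agent orders the copies first by her original preferences. Within a tie, students prefer lower numbers and posts prefer higher numbers. Break the remaining ties arbitrarily.

Consider the agents assigned in $M$ and the copies of the tight contracts. Let $M^*$ be a stable matching of this submarket. We claim that $M^*$ assigns all of its agents.

If not, comparing $M^*$ with $M$ gives an augmenting path $s_1,b_1,\dots,s_j,b_j$ with $j\le n$. Here the student $s_1$ and the post $b_j$ are unassigned, and $b_i$ is assigned to $s_{i+1}$ for $i<j$.

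Post $b_1$ holds a copy numbered $n$, since otherwise copy $n$ of $s_1b_1$ blocks. Suppose that $i<j$ and $b_i$ holds a number at least $n+1-i$. Then $s_{i+1}$ prefers copy $n-i$ of $s_{i+1}b_{i+1}$, so $b_{i+1}$ holds a number at least $n-i$. By induction $b_j$ is assigned, a contradiction.

Thus every agent has the same original rank in $M^*$ as in $M$. A contract that is not tight is strictly worse for one of its ends, so none of its copies blocks. Hence $M^*$ is stable in $G^*$, and the Rural Hospitals Theorem completes the proof. ∎

**Lemma 2.** *A valuation generated by a toll network with $A$ arcs and demand $d$ is clonable, with $2(A+d)$ auxiliary agents.*

*Proof.* Take a lecturer $l$ with this valuation and generic scores. Add $d$ idle contracts with new, distinct scores close to zero. If they are close enough, then for each $X\subseteq E$ there is a unique best choice of $d$ contracts from $X$ and the idle contracts. Its non-idle part is $C_l(X)$. Fix an equilibrium that selects it, with prices $\pi_X$.

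*Agents.* Create a post for each arc, located at its tail, and $d$ more posts located at $o$. Create a student $t_e$ for each real or idle contract $e$, and a dummy student $s_a$ for each arc $a$.

*Matchings.* For each $X$, define $M_X$ as follows. If $a$ is unused, then $s_a$ takes the post of $a$. At each node $y$, consider the selected $t_e$ with $p(e)=y$ and the dummies of the used arcs entering $y$. Assign them bijectively to the remaining posts located at $y$. This is possible by (E1), which also gives the right count at $o$. All posts and dummies are assigned.

*Contracts.* Let $G$ have a separate contract for each $X$ and each pair in $M_X$. If its post is located at $y$, its *price* is $z=\pi_X(y)$. Its *cost* is $g_a(z)$ if it joins $s_a$ to the post of $a$, and $z$ otherwise. Posts prefer higher prices, students prefer lower costs, and equal values are tied.

We claim that $M_X$ is strongly stable in $G[X]$. By (E2), the dummy of $a=(y,y')$ has cost $\min\{g_a(\pi_X(y)),\pi_X(y')\}$ in $M_X$. Therefore each assigned student's cost is at most what any of her possible posts would cost her at the prices $\pi_X$.

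Now take a contract of $G[X]$, with price $z$, that its post weakly prefers to $M_X$. If the post is located at $y$, then $z\ge\pi_X(y)$.

- Suppose that its student is assigned. Her cost at this post increases strictly with the price. So she either strictly prefers $M_X$, or $z=\pi_X(y)$ and the contract is tight.
- Suppose that its student is an unassigned $t_e$. The contract comes from an equilibrium that selects $e$, so (E3) gives $z\le w(e)<\pi_X(y)$, a contradiction.

This proves the claim. By Lemma 1, $G^*$ clones $l$. ∎

The same argument, applied to two equilibria for one set $Y$, shows that they select the same contracts. Note also that $s_a$ has quasi-linear preferences when $g_a$ is a translation. Every other arc corresponds to one agent with income effects.

**Lemma 3.** *Every endowed assignment valuation is generated by a toll network whose maps are translations.*

*Proof.* Fix a matching $\mu$ that covers exactly $D$ on the first side. Direct each edge of weight $b$ towards its seat, with map $T_b$, if it is not in $\mu$. Otherwise direct it away from its seat, with map $T_{-b}$. Add free arcs from each project to its items, and from each seat missed by $\mu$ to $o$. Let $d$ be the number of items.

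By symmetric difference with $\mu$, the arc sets satisfying (E1) correspond to the matchings that cover $D$ and $x_p(Z)$ items of each project $p$. The translations add up to the change in weight. Finding the best $Z$ is therefore a minimum-cost flow problem.

If $Z$ is the unique optimum, it remains optimal when all unselected scores are raised slightly. Optimal node potentials for this perturbed problem satisfy (E2) and (E3), by complementary slackness. ∎

The next two lemmas establish (1). Let $\mathcal H$ be the group of increasing homeomorphisms of $\mathbb R$ that commute with $T_1$.

**Lemma 4.** *Let $Q\ge2$ be an integer and let $\varepsilon_0,\dots,\varepsilon_{Q-1}\in[0,\frac18]$. There are $H_0,\dots,H_8\in\mathcal H$ such that, for every $i$ and with $a=i/Q$,*
$$H_8T_{-a}H_7T_aH_6T_{-a}H_5T_aH_4T_{-a}H_3T_aH_2T_{-a}H_1T_aH_0=T_{\varepsilon_i}.\tag{2}$$

*Proof.* Suppose first that $\chi_0,\dots,\chi_{Q-1}\in\mathcal H$ satisfy $\chi_i\ge\mathrm{id}$, and that all are the identity on a common closed interval $J$ of length $\frac18$. We claim that there are $B,F,K\in\mathcal H$ such that, for all $i$,
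$$\chi_i=B\,(T_{-a}FT_a)\,K\,(T_{-a}F^{-1}T_a)\,K^{-1}B^{-1}.\tag{3}$$

Let $I=[0,1/Q]$, and choose $B\in\mathcal H$ that maps $[1/Q,1]$ onto $J$. Then $\chi'_i=B^{-1}\chi_iB$ is the identity on $[1/Q,1]$, preserves $I$, and satisfies $\chi'_i\ge\mathrm{id}$. Choose $K\in\mathcal H$ that is the identity on $[1/Q,1]$ and moves every interior point of $I$ to the right.

The map $\chi'_iK$ also moves every interior point of $I$ to the right. Hence there is an increasing homeomorphism $F_i$ of $I$ with $F_iKF_i^{-1}=\chi'_iK$ on $I$. To construct it, fix an interior point $z$ and map $[z,K(z)]$ linearly onto $[z,\chi'_iK(z)]$. Then extend by the rule $F_iK=\chi'_iKF_i$. The orbits of $z$ under both maps tend to the two ends of $I$, so this defines a homeomorphism.

Define $F\in\mathcal H$ to be $T_{i/Q}F_iT_{-i/Q}$ on $I+i/Q$, for each $i$. For $a=i/Q$, the map $T_{-a}FT_a$ equals $F_i$ on $I$ and preserves $[1/Q,1]$. Its commutator with $K$ therefore equals $\chi'_i$ on $I$ and the identity on $[1/Q,1]$. This proves (3).

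Now let $s$ be the continuous function of period 1 that is $0$ on $[0,\frac18]$, is $1$ on $[\frac38,\frac58]$, and is linear on the two remaining intervals. Put
$$\psi_i(z)=z+\varepsilon_i s(z),\qquad \varphi_i=T_{\varepsilon_i}\psi_i^{-1}.$$
The slopes of $\psi_i$ are at least $\frac23$, so both maps lie in $\mathcal H$. Both are at least the identity, since $0\le s\le1$. The map $\psi_i$ is the identity on $[0,\frac18]$. The map $\varphi_i$ is the identity on $[\frac38+\varepsilon_i,\frac58+\varepsilon_i]$, which contains $[\frac12,\frac58]$.

Apply (3) to each of the two families. Since $T_{\varepsilon_i}=\varphi_i\psi_i$, multiplying the two expressions gives (2). ∎

**Lemma 5.** *Suppose that $c\ge8m+11$ and $\max f\le(1+\frac1{192m})\min f$. Then the stages can be chosen to satisfy (1), with at most nine maps that are not translations.*

*Proof.* Conjugating all maps by a positive scaling rescales $f$, so we may assume that $\max f=24m$. Then $\varepsilon(S)=24m-f(S)$ lies in $[0,\frac18]$. The numbers $a(S)$ are distinct multiples of $2^{-m}$ in $[0,1)$. Apply Lemma 4 with $Q=2^m$, so that $a=a(S)$ gives $T_{\varepsilon(S)}$.

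For $H\in\mathcal H$, the displacement $H(z)-z$ is periodic and varies by less than 1. So we can compose each $H_t$ with an integer translation to bring its displacement into $(-2,0)$. Integer translations commute with $\mathcal H$, so the right side of (2) becomes $T_{\varepsilon(S)-q}$ for an integer $q$ independent of $S$. Adding the nine displacements gives $\varepsilon(S)-q>-18$, and hence $q\le18$.

Each $H_t$ now serves as a stage that reads no project. Each $T_{\pm a}$ in (2) is replaced by a round of $m$ stages, one reading each project $p$, all with toll map $T_{-2}$.

- For $T_a$, use the discount maps $T_{-2+2^{-p}}$. The round composes to $T_{-2m+a(S)}$.
- For $T_{-a}$, use the discount maps $T_{-1-2^{-p}}$. Since $|S|=k$, the round composes to $T_{-2m+k-a(S)}$.

These $8m+9$ stages compose to the translation by $\varepsilon(S)-q-16m+4k$. At least one stage remains. Share the ordinary cost $8m+4k-q\ge2$ equally among the remaining stages. The composite is then $T_{\varepsilon(S)-24m}=T_{-f(S)}$. ∎

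**Lemma 6.** *If (1) holds, then the network of Sect. 4.2 generates $v_f$.*

*Proof.* Let $Y$ and $Z$ be as in Definition 4. Call a contract *eligible* if it is idle or is among the $c$ best of its project. Let $Z_0$ consist of the $d$ best eligible contracts. It has the greatest total score among the $d$-sets that respect the project capacities. Let $e_0$ be its worst contract, with score $\alpha$.

In both cases below, a project with $c$ selected contracts has its $c$ best. We set its price to the lowest of their scores, which satisfies (E3) at that project.

*Case 1: $x=x(Z_0)$ is not packed.* Then $Z=Z_0$. Give all other nodes the price $\alpha$, and let each project $p$ use the wires $(p,j)$ with $j>c-x_p$. The flow from $h_j$ to $h_{j+1}$ is then
$$L_j=\sum_p\max\{0,\,x_p-c+j\}.$$
If $t$ of these terms are positive, then $L_j\le tj$ and $L_j\le kc-t(c-j)$. The first bound gives $L_j\le jk-1$ when $t<k$, and the second does so when $t>k$. When $t=k$, we have $L_j\le jk$, and equality would make $x$ packed.

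So the free arcs suffice. Conditions (E2) and (E3) now follow, since all toll and discount maps lie below the identity.

*Case 2: $x(Z_0)=c\mathbf 1_S$.* Let $e_1$ be the best contract of $Y$ that does not belong to a project in $S$. It may be idle. Its score $\beta$ is less than $\alpha$. The set $Z_1=Z_0-e_0+e_1$ is not packed, since $c\ge2$.

A feasible $d$-set with $t\ge1$ contracts outside the projects of $S$ has total score at most $w(Z_0)-t(\alpha-\beta)\le w(Z_1)$. As the optimum is unique, one of the following holds.

- **(a)** $\alpha-f(S)>\beta$ and $Z=Z_0$. Put $\alpha'=\alpha$ and $\beta'=\alpha-f(S)$.
- **(b)** $\alpha-f(S)<\beta$ and $Z=Z_1$. Put $\beta'=\beta$. Choose $\alpha'>\alpha$ below all scores in $Z_0-e_0$, with $\alpha'-f(S)\le\beta$.

Define
$$\sigma_1=\alpha',\qquad \sigma_{j+1}=g_j^S(\sigma_j),\qquad \pi_j=\max\{\sigma_j,\beta'\}.$$
The $\sigma_j$ decrease, and $\sigma_c=\alpha'-f(S)$ by (1). Hence $\alpha'=\pi_1\ge\dots\ge\pi_c=\beta'$. Moreover,
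$$\pi_{j+1}\ge g^S_j(\pi_j),\tag{4}$$
because either $\pi_j=\sigma_j$, or $\pi_j=\beta'>g_j^S(\beta')$. In (a) we have $\pi_j=\sigma_j$ for all $j$, so (4) holds with equality.

*Prices.* Give the price $\pi_j$ to $h_j$ and to each $y_{p,j}$ with $p\in S$. Give the price $\beta'$ to each $p\notin S$ and to its nodes $y_{p,j}$. In (b), give $p(e_0)$ the price $\alpha'$. These prices satisfy (E3).

*Flow.* Use all wires of the projects in $S$ and all free arcs between hubs, with the following changes.

- In (a), if stage $j$ reads some $p\in S$, use its discount arc in place of $y_{p,j}\to h_j$. Otherwise use its toll arc.
- In (b), omit wire $(p(e_0),1)$. If $e_1$ is not idle, add wire $(p(e_1),c)$.

In (a), exactly $jk$ units cross stage $j$, and in (b) exactly $jk-1$ do. So (E1) holds.

It remains to check (E2). Prices do not increase along a used free arc, and do not decrease along an unused one. The used toll and discount arcs occur only in (a), where (4) is an equality. By (4) and $g_j\le g_j^S$, condition (E2) holds for unused toll arcs, and for unused discount arcs from projects in $S$. Finally, a discount arc from $p\notin S$ is unused and satisfies $g'_j(\beta')<\beta'\le\pi_{j+1}$. ∎

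Lemmas 2, 5 and 6 together give our first theorem.

**Theorem 1.** *Let $m\ge2$, $1\le k\le m$ and $c\ge8m+11$. Let $f$ be any positive function on the $k$-subsets of $P$ with $\max f\le(1+\frac1{192m})\min f$. Then $v_f$ is generated by a toll network with $O(mc^2)$ arcs, at most nine of which are not translations. Every lecturer with valuation $v_f$ and generic scores has a clone with $O(mc^2)$ auxiliary agents, regardless of her number of applicants.*

In particular, any ranking of the packed vectors is induced by a clonable valuation.

## 5 Separation from endowed assignment valuations

Let $N=\binom mk$, and let $\mathcal A$ be a non-empty proper family of $k$-subsets of $P$. A valuation $v$ *favours* $\mathcal A$ if $v(c\mathbf 1_S)>v(c\mathbf 1_{S'})$ for all $k$-sets $S\in\mathcal A$ and $S'\notin\mathcal A$. The next lemma places no bound on the numbers of seats and dummies.

**Lemma 7.** *At most $2^{km^2c^2}$ families are favoured by endowed assignment valuations.*

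*Proof.* Suppose that an endowed assignment valuation $v$ favours some family. By discarding items or adding isolated ones, we may assume that each project has exactly $c$ items. Let $Z_S$ be the items of the projects in $S$.

Some $u(Z_S)$ is finite, so $|W|\ge|D|+d$. Add dummies joined to all seats with weight zero, until $|W|=|D|+d$. This does not change $u$ on sets of size $d$.

Form the matrix with a row for each seat and a column for each item or dummy. An edge of weight $b$ gives the entry $\xi\,\tau^b$, where $\tau$ is a formal variable and $\xi$ is an indeterminate private to that edge. All other entries are zero. We work in the field of fractions of such expressions, with degree taken in $\tau$ and $\deg 0=-\infty$.

Distinct matchings give distinct monomials, so the determinant on the columns $Z_S\cup D$ has degree $u(Z_S)$. The columns of $D$ are independent. Eliminating them and rescaling one row leaves a $d\times mc$ matrix $A_v$ with
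$$\deg \Delta_S(A_v)=u(Z_S)\qquad\text{for all }S.$$
Here $\Delta_S$ is the maximal minor on the columns $Z_S$. It is an integer polynomial in $dmc$ variables, and does not depend on $v$.

For a family $\mathcal A$, put $\Pi_{\mathcal A}=\prod_{S\in\mathcal A}\Delta_S$. We claim that the polynomials $\Pi_{\mathcal A}$ of the favoured families are linearly independent over $\mathbb Q$.

By homogeneity, it suffices to consider a dependence among families of equal size. Let $\mathcal A$ have a non-zero coefficient in it, and evaluate at $A_v$ for a valuation $v$ that favours $\mathcal A$. Then $\Pi_{\mathcal A}(A_v)$ is non-zero and has strictly greater degree than every other term. So the sum is non-zero, which proves the claim.

Each variable has degree at most $N$ in each $\Pi_{\mathcal A}$. The number of favoured families is therefore at most $(N+1)^{dmc}\le2^{km^2c^2}$. ∎

Let $v_{\mathcal A}$ be the integer valuation $v_f$ in which $f(S)=192m$ for $S\in\mathcal A$, and $f(S)=192m+1$ otherwise. It favours $\mathcal A$.

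**Theorem 2.** *The endowed assignment valuations form a proper subclass of the clonable valuations. More precisely, let $m=2k$ and $c=8m+11$. All $2^N-2$ valuations $v_{\mathcal A}$ are clonable. For all but $2^{O(m^5)}$ of the families $\mathcal A$, no endowed assignment valuation equals $v_{\mathcal A}$, or even favours $\mathcal A$.*

*Proof.* The inclusion follows from Lemmas 2 and 3. Each $v_{\mathcal A}$ is clonable by Theorem 1, and the bound is Lemma 7. The inclusion is proper already for $m=34$, where $N>2.3\cdot10^9$ and $km^2c^2<1.6\cdot10^9$. ∎

Long preference lists cannot be avoided here. Take $c$ contracts for each project, with scores close to $192m+\frac12$ that are generic for every $v_{\mathcal A}$. When offered exactly the contracts of the projects in $S$, the lecturer keeps them all if and only if $S\in\mathcal A$. The $2^N-2$ lecturers therefore need different gadgets, so most of them need a number of contracts exponential in $m$.

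## 6 Conclusion

We have shown that stable marriage reproduces quasi-linear behaviour that no assignment game can. We have not characterised the clonable valuations, and we leave open whether each of them is generated by a single finite toll network. It would also be interesting to find a small explicit valuation that separates the two classes, and to determine how few agents with income effects are needed. Finally, our results assume generic scores. Their extension to lecturers with ties, under strong stability, remains open.
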